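# A short proof of strong convergence for a two-step inertial Tseng method for bilevel split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van and Anh proved that a two-step inertial Tseng method with self-adaptive step sizes converges strongly to the solution of a bilevel split variational inequality in Hilbert spaces. Their theorem assumes a solvable lower-level problem, a strongly monotone Lipschitz upper-level mapping, and pseudomonotone Lipschitz lower-level mappings satisfying a weak semicontinuity condition. We give a short, self-contained proof under the same hypotheses. One subsequence argument shows that, for any ball centered at the solution, every sufficiently late iteration either lands in the ball or reduces the distance to the solution by a fixed multiple of the upper-level step size. The proof needs no preliminary bound on the iterates, no distinction between monotone and nonmonotone error sequences, and no auxiliary lemma on real sequences. Inertia is handled by one triangle inequality.

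**AMS subject classifications (2020):** Primary 47J25; Secondary 47J20, 65K15.

**Keywords:** Bilevel split variational inequality problem; Tseng's extragradient method; Hybrid steepest descent; Strong convergence.

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ a bounded linear operator, and $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$ nonempty closed convex sets. For a mapping $G$ and a set $K$, write
$$\operatorname{Sol}(K,G)=\{p\in K:\langle G(p),x-p\rangle\ge0\ \text{ for all }x\in K\}.$$
Given $F_i:\mathcal H_i\to\mathcal H_i$, $i=1,2$, the split variational inequality problem of Censor, Gibali, and Reich [6] asks for a point of
$$\Omega=\{p\in\operatorname{Sol}(C,F_1):Ap\in\operatorname{Sol}(Q,F_2)\}.\tag{1}$$
The choice $F_1=0$, $F_2=0$ gives the split feasibility problem [5]. In the bilevel split variational inequality problem (BSVIP), a strongly monotone Lipschitz mapping $F:\mathcal H_1\to\mathcal H_1$ selects one point of $\Omega$:
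$$\text{Find }x^*\in\Omega\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{2}$$

Tseng's method [14] approximates a point of $\operatorname{Sol}(K,G)$ by steps $y^n\mapsto t^n$ of the form
$$z^n=P_K(y^n-\lambda_nG(y^n)),\qquad t^n=z^n-\lambda_n(G(z^n)-G(y^n)).\tag{3}$$
Its self-adaptive version starts from $\lambda_0>0$ and $\lambda\in(0,1)$ and sets
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\lambda\|y^n-z^n\|}{\|G(y^n)-G(z^n)\|},\lambda_n\right\}&\text{if }G(y^n)\ne G(z^n),\\[2mm] \lambda_n&\text{otherwise.}\end{cases}\tag{4}$$
Huy et al. [10] solved (2) by combining one such step in each space with the hybrid steepest descent step of Yamada [17]. Van and Anh [15] reversed the order of the two Tseng steps and added two inertial terms. Their strong convergence theorem [15, Theorem 1] is the subject of this paper.

The proof in [15] follows the usual pattern. It first bounds the iterates and then derives a recursion
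$$\|x^{n+1}-x^*\|^2\le(1-a_n)\|x^n-x^*\|^2+a_nb_n.\tag{5}$$
It ends with two cases, settled by lemmas of Xu [16] and Maingé [11]. The lemmas of Saejung and Yotkaew [12] and He and Yang [9] shorten such proofs by absorbing the case distinction, but boundedness and (5) must still be established. General theorems for sequences of quasi-nonexpansive operators, such as those of Aoyama and Kohsaka [1] and [4, Theorem 6.4], offer another route, in which the limiting argument is contained in the cited theorem.

We replace this pattern by one estimate. Let $\eta$ be the modulus of strong monotonicity of $F$, $\varepsilon_n$ the upper-level step size, and $y^n$ the inertial point. Under the hypotheses of [15], whenever $r>0$ and $0<c<\eta r$,
$$\|x^{n+1}-x^*\|\le\max\{r,\ \|y^n-x^*\|-c\varepsilon_n\}\quad\text{for all large }n.\tag{6}$$
Convergence follows at once, because $\|y^n-x^n\|=o(\varepsilon_n)$ and $\sum\varepsilon_n=\infty$. To prove (6), we examine only the indices at which it fails. At those indices, a single quadratic inequality supplies both boundedness and a contradiction.

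Two ideas in this argument have clear precedents. Showing that iterates enter a ball and stay there is classical for subgradient methods [13], and related arguments for variational inequalities go back to Fukushima [7]. In the latter line of work, one first proves that the iterates are bounded and approach the constraint set in norm, using a regularity hypothesis that is not assumed here; see [8, Theorem 2.17]. The observation that residuals vanish along indices where the error fails to decrease underlies Maingé's technique [11]. It also appears in a recent lemma of Barros et al. [2, Lemma 3.1], applied to Halpern's iteration in $\mathbb R^n$. Our contribution is to combine these ideas in (6), so that the boundedness lemma, the recursion (5), and the sequence lemmas all become unnecessary.

Section 2 proves the basic facts about one Tseng step. Section 3 states the algorithm, proves the theorem, and derives a perturbation bound. Section 4 concludes.

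## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. In this section, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Such a set is weakly closed, and its metric projection satisfies
$$\langle y-P_K(y),x-P_K(y)\rangle\le0\quad\text{for all }y\in\mathcal H,\ x\in K.\tag{7}$$

**Definition 1.** A mapping $G:\mathcal H\to\mathcal H$

(i) is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle G(x)-G(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathcal H$;

(ii) is *pseudomonotone on $K$* if, for $x,y\in K$, the inequality $\langle G(y),x-y\rangle\ge0$ implies $\langle G(x),x-y\rangle\ge0$;

(iii) has *property (W)* if $y^n\rightharpoonup\bar y$ and $z^n\rightharpoonup\bar z$ imply
$$\limsup_{n\to\infty}\langle G(y^n),x-z^n\rangle\le\langle G(\bar y),x-\bar z\rangle\quad\text{for all }x\in\mathcal H.$$

Beyond elementary Hilbert space theory, we quote only the classical fact that $\operatorname{Sol}(K,G)$ consists of exactly one point when $G$ is strongly monotone and Lipschitz continuous [18, Theorem 46.C]. It serves only to define $x^*$.

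The next two lemmas are known, and we include their proofs. The first is Minty's characterization. The second is the self-adaptive form of Tseng's estimate, together with its limiting property; compare [10, 14].

**Lemma 1.** Let $G$ be Lipschitz continuous on $\mathcal H$ and pseudomonotone on $K$. Then
$$\operatorname{Sol}(K,G)=\{p\in K:\langle G(z),z-p\rangle\ge0\ \text{ for all }z\in K\}.\tag{8}$$
In particular, $\operatorname{Sol}(K,G)$ is closed and convex.

*Proof.* Pseudomonotonicity gives the inclusion $\subset$. For the converse, take $z=p+\theta(x-p)$ with $x\in K$ and $\theta\in(0,1)$, divide by $\theta$, and let $\theta\to0$. The right side of (8) is an intersection of closed convex sets. $\square$

**Lemma 2.** Let $G$ be as in Lemma 1 and let $p\in\operatorname{Sol}(K,G)$. For any sequence $\{y^n\}\subset\mathcal H$, define $z^n,t^n,\lambda_n$ by (3)–(4).

(i) For all large $n$, we have $\|t^n-z^n\|\le\|y^n-z^n\|$ and
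$$\|y^n-p\|^2-\|t^n-p\|^2\ge(1-\lambda)\|y^n-z^n\|^2.\tag{9}$$

(ii) Suppose that $G$ has property (W). If $y^n\rightharpoonup q$ and $y^n-z^n\to0$ along a subsequence, then $q\in\operatorname{Sol}(K,G)$.

*Proof.* (i) Let $M>0$ be a Lipschitz constant of $G$. The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_0,\lambda/M\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. Since $\lambda^2<\lambda$, it follows from (3)–(4) that, for large $n$,
$$\|t^n-z^n\|^2\le\Big(\frac{\lambda\lambda_n}{\lambda_{n+1}}\Big)^2\|y^n-z^n\|^2\le\lambda\|y^n-z^n\|^2.$$
By (7),
$$\langle y^n-\lambda_nG(y^n)-z^n,\ z^n-x\rangle\ge0\quad\text{for all }x\in K.\tag{10}$$
Take $x=p$ and add $\lambda_n\langle G(z^n),z^n-p\rangle\ge0$, which holds by (8). This gives $\langle y^n-t^n,z^n-p\rangle\ge0$. Now (9) follows from the identity
$$\|y^n-p\|^2-\|t^n-p\|^2=\|y^n-z^n\|^2-\|t^n-z^n\|^2+2\langle y^n-t^n,z^n-p\rangle.$$

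(ii) Along the subsequence, $z^n\rightharpoonup q$, so $q\in K$. For $x\in K$, property (W), (10), and the lower bound on $\lambda_n$ give
$$\langle G(q),x-q\rangle\ge\limsup\,\langle G(y^n),x-z^n\rangle\ge\lim\frac{\langle y^n-z^n,x-z^n\rangle}{\lambda_n}=0.\qquad\square$$

## 3 The algorithm and convergence analysis

The assumptions and the algorithm are those of Van and Anh [15].

**Assumption 1.**

(a) $F$ is $\eta$-strongly monotone and $L$-Lipschitz continuous on $\mathcal H_1$.

(b) $F_1$ is Lipschitz continuous on $\mathcal H_1$, is pseudomonotone on $C$, and has property (W).

(c) $F_2$ is Lipschitz continuous on $\mathcal H_2$, is pseudomonotone on $Q$, and has property (W).

---

**Algorithm 1** ([15])

**Step 0.** Fix $\lambda_0,\mu_0>0$, $\lambda,\mu\in(0,1)$, and sequences $\rho_n\in[a,b]\subset(0,1)$, $\gamma_n,\xi_n\ge0$, $\eta_n>0$, $\varepsilon_n\in(0,1)$ with
$$\varepsilon_n\to0,\qquad\sum_{n=0}^\infty\varepsilon_n=\infty,\qquad\frac{\eta_n}{\varepsilon_n}\to0.$$

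**Step 1.** Take $x^{-2},x^{-1},x^0\in\mathcal H_1$, and perform Steps 2–6 for $n=0,1,2,\dots$

**Step 2.** Put $y^n=x^n+\alpha_n(x^n-x^{n-1})+\beta_n(x^{n-2}-x^{n-1})$, where, with the convention $\eta_n/0=+\infty$,
$$\alpha_n=\min\Big\{\frac{\eta_n}{\|x^n-x^{n-1}\|},\gamma_n\Big\},\qquad\beta_n=\min\Big\{\frac{\eta_n}{\|x^{n-2}-x^{n-1}\|},\xi_n\Big\}.$$

**Step 3.** Put
$$z^n=P_C(y^n-\lambda_nF_1(y^n)),\qquad t^n=z^n-\lambda_n(F_1(z^n)-F_1(y^n)),$$
and obtain $\lambda_{n+1}$ from (4) with $G=F_1$.

**Step 4.** Put
$$u^n=At^n,\qquad v^n=P_Q(u^n-\mu_nF_2(u^n)),\qquad w^n=v^n-\mu_n(F_2(v^n)-F_2(u^n)),$$
and obtain $\mu_{n+1}$ from (4) with $(F_2,u^n,v^n,\mu,\mu_n)$ in place of $(G,y^n,z^n,\lambda,\lambda_n)$.

**Step 5.** Put $g^n=A^*(w^n-u^n)$, where $A^*$ is the adjoint of $A$, and
$$s^n=t^n+\delta_ng^n,\qquad\delta_n=\begin{cases}\rho_n\|w^n-u^n\|^2/\|g^n\|^2&\text{if }g^n\ne0,\\0&\text{if }g^n=0.\end{cases}$$

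**Step 6.** Put $x^{n+1}=s^n-\varepsilon_nF(s^n)$.

---

From now on, Assumption 1 holds and $\Omega\ne\emptyset$. By Lemma 1, $\Omega$ is closed and convex, so (2) has a unique solution $x^*$.

The next lemma contains all that we need about Steps 3–5. Its computation is the standard one for extrapolated Landweber steps; compare [3, Theorem 2.12] and [15, Lemma 6].

**Lemma 3.** Let $\Delta_n=\|y^n-x^*\|^2-\|s^n-x^*\|^2$. Then $\Delta_n\ge0$ for all large $n$. If $\Delta_n\to0$ and $s^n\rightharpoonup q$ along a subsequence, then $q\in\Omega$.

*Proof.* Let $n$ be large enough for Lemma 2(i) to apply in both spaces. In $\mathcal H_2$ it gives
$$D_n:=\|u^n-Ax^*\|^2-\|w^n-Ax^*\|^2\ge(1-\mu)\|u^n-v^n\|^2\ge0.$$
Since $u^n=At^n$,
$$-2\langle t^n-x^*,g^n\rangle=-2\langle u^n-Ax^*,w^n-u^n\rangle=D_n+\|w^n-u^n\|^2.\tag{11}$$
Put $\delta=a/(1+\|A\|^2)$. If $g^n\ne0$, then $\delta_n\ge\delta$. If $g^n=0$, then $D_n=0$ by (11). In either event,
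$$\delta_nD_n\ge\delta D_n\qquad\text{and}\qquad\|s^n-t^n\|^2=\rho_n\delta_n\|w^n-u^n\|^2.$$
Expanding $\|s^n-x^*\|^2$ and using (11), we obtain
$$\begin{aligned}\|t^n-x^*\|^2-\|s^n-x^*\|^2&=\delta_nD_n+\delta_n\|w^n-u^n\|^2-\|s^n-t^n\|^2\\&\ge\delta D_n+(b^{-1}-1)\|s^n-t^n\|^2.\end{aligned}$$
Adding (9) with $p=x^*$ gives
$$\Delta_n\ge(1-\lambda)\|y^n-z^n\|^2+\delta(1-\mu)\|u^n-v^n\|^2+(b^{-1}-1)\|s^n-t^n\|^2\ge0.\tag{12}$$

Along a subsequence as in the statement, the three differences in (12) tend to zero, and so does $t^n-z^n$ by Lemma 2(i). Hence $t^n\rightharpoonup q$, $y^n\rightharpoonup q$, and $u^n=At^n\rightharpoonup Aq$. Applying Lemma 2(ii) in each space yields $q\in\Omega$. $\square$

**Theorem 1** ([15, Theorem 1]). Under Assumption 1, if $\Omega\ne\emptyset$, then the iterates $x^n$ of Algorithm 1 converge in norm to the unique solution $x^*$ of (2).

*Proof.* Fix $r>0$ and $c\in(0,\eta r)$. We first prove (6).

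Suppose that the inequality in (6) fails for all $n$ in an infinite set $J$. By Lemma 3, we may assume that $\Delta_n\ge0$ on $J$. Write $\sigma_n=\|s^n-x^*\|$. For $n\in J$, we then have $\|x^{n+1}-x^*\|>r$ and
$$\sigma_n-c\varepsilon_n\le\|y^n-x^*\|-c\varepsilon_n<\|x^{n+1}-x^*\|\le\sigma_n+\varepsilon_n\|F(s^n)\|.\tag{13}$$
Apply the inequality $d^2\ge\sigma_n^2+2\sigma_n(d-\sigma_n)$ to $d=\|x^{n+1}-x^*\|$. By (13) and Step 6,
$$\sigma_n^2-2c\varepsilon_n\sigma_n\le\|x^{n+1}-x^*\|^2=\sigma_n^2-2\varepsilon_n\langle F(s^n),s^n-x^*\rangle+\varepsilon_n^2\|F(s^n)\|^2.$$
Cancel $\sigma_n^2$ and divide by $2\varepsilon_n$. Strong monotonicity and Lipschitz continuity of $F$ then give
$$\eta\sigma_n^2+\langle F(x^*),s^n-x^*\rangle\le c\sigma_n+\frac{\varepsilon_n}{2}\big(\|F(x^*)\|+L\sigma_n\big)^2\quad\text{for all }n\in J.\tag{14}$$

The sequence $\{\sigma_n\}_{n\in J}$ is bounded: along a subsequence with $\sigma_n\to\infty$, dividing (14) by $\sigma_n^2$ would give $\eta\le0$. After shrinking $J$, we may therefore assume that $s^n\rightharpoonup q$ and $\sigma_n\to\sigma$ along $J$.

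Since $\{F(s^n)\}_{n\in J}$ is bounded, both ends of (13) tend to $\sigma$ along $J$. Hence so do $\|x^{n+1}-x^*\|$ and $\|y^n-x^*\|$, which gives $\sigma\ge r$ and $\Delta_n\to0$. By Lemma 3, $q\in\Omega$, so $\langle F(x^*),q-x^*\rangle\ge0$. Passing to the limit in (14) yields $\eta\sigma^2\le c\sigma$. Thus $\eta r\le\eta\sigma\le c$, contrary to the choice of $c$. This proves (6).

By Step 2, $\|y^n-x^n\|\le2\eta_n\le c\varepsilon_n/2$ for large $n$. Hence (6) and the triangle inequality give an index $N$ such that
$$\|x^{n+1}-x^*\|\le\max\Big\{r,\ \|x^n-x^*\|-\frac c2\varepsilon_n\Big\}\quad\text{for all }n\ge N.\tag{15}$$
If $\|x^n-x^*\|>r$ for every $n\ge N$, this distance would drop by at least $c\varepsilon_n/2$ at each such step, which is impossible because $\sum\varepsilon_n=\infty$. So $\|x^m-x^*\|\le r$ for some $m\ge N$, and (15) preserves this bound at all later indices. Since $r>0$ was arbitrary, $x^n\to x^*$. $\square$

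**Remark 1.** The table shows what replaces each part of the original proof.

| In [15] | Here |
|---|---|
| Lemma 7: contraction estimate and boundedness by induction | Division of (14) by $\sigma_n^2$ |
| Lemma 8: squared recursion with inertial cross terms | One triangle inequality, giving (15) |
| Formulas (37)–(39) there: separate estimate of $u^n-v^n$ | The term $D_n$, kept in Lemma 3 |
| Two cases and Maingé's index sequence | One contradiction along $J$ |
| Xu's lemma | The three sentences after (15) |

The proof of (6) never uses the formula for $y^n$. It therefore also gives the following bound.

**Corollary 1.** Let Assumption 1 hold and $\Omega\ne\emptyset$. Replace Step 2 of Algorithm 1 by any choice of $y^n\in\mathcal H_1$ for which
$$\theta:=\limsup_{n\to\infty}\frac{\|y^n-x^n\|}{\varepsilon_n}<\infty.$$
Then $\limsup_{n\to\infty}\|x^n-x^*\|\le\theta/\eta$.

*Proof.* Given $r>\theta/\eta$, choose $\theta<\theta'<c<\eta r$. Then (6) gives (15) with $c-\theta'$ in place of $c/2$. As before, $\|x^n-x^*\|\le r$ for all large $n$. $\square$

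In particular, strong convergence persists with any fixed number of inertial terms, provided that each has norm $o(\varepsilon_n)$.

**Remark 2.** The bound in Corollary 1 can be attained. Take $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$ and $F_1=F_2=0$, and let $A$ and $F$ be the identity. Then $\eta=1$, $x^*=0$, and $x^{n+1}=(1-\varepsilon_n)y^n$. For $x^0=\theta\ge0$ and $y^n=\theta/(1-\varepsilon_n)$, we get $x^n=\theta$ for all $n\ge0$ and $|y^n-x^n|/\varepsilon_n\to\theta$.

## 4 Conclusions

We have reproved the theorem of Van and Anh with its hypotheses and parameter ranges unchanged. Strong convergence comes from the one-step estimate (6), proved by examining only the indices at which it could fail. The lower-level steps enter only through the two assertions of Lemma 3, so the proof of Theorem 1 applies unchanged to any other procedure $y^n\mapsto s^n$ that satisfies them.
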